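# A SQUARE-ROOT LAW FOR WEIGHTED COMPRESSED SENSING WITH CORRUPTED PARTICIPANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal of length $n$ has at most $k$ nonzero real entries and at most $d\ge1$ corrupted entries, and a linear measurement is lost whenever it involves a corrupted entry. Wang, Xu and Calderbank recovered all such signals from $O(d\max(d,k)\log n)$ nonadaptive 0-1 measurements. We prove that with arbitrary real weights the minimum number of measurements is
$$2k+(1+o(1))\sqrt{8dk\ln(n/k)},$$
provided that $n/k\to\infty$ and $d^3\ln^2n=o(k\ln(n/k))$. A randomized construction attains both terms, with a deterministic decoder whose running time is polynomial in $k$, $d$, $\log n$ and the input length. The decoder is a version of Prony's method for sparse matrices. With suitable weights, it works on every zero pattern in which any $t\le k$ columns meet at least $2t$ rows. The weights are integers of $\mathrm{poly}(k,d,\log n)$ bits, and the measurements need $\mathrm{poly}(k,d,\log n)$ extra bits of precision. We also give upper and lower bounds when some measurements are wrongly reported as lost or as received.

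**Index Terms**—compressed sensing, group testing, corruptions, fundamental limits, expanders, lattice reduction.

## 1. INTRODUCTION

In compressed sensing (CS) [2, 3], a $k$-sparse vector in $\mathbb R^n$ is reconstructed from a few linear measurements. Exact recovery of all such vectors takes $2k$ measurements, and Prony's method attains this number in polynomial time [4, Sec. 2.2]. It relies on a dense Fourier or Vandermonde matrix. Sparse matrices are usually decoded by expander methods [5–7], which ask for expansion proportional to the column weight and use on the order of $k\log(n/k)$ rows.

Network tomography applies CS to link delays [8]. A failed link destroys every probe that crosses it, and locating failures is a group testing (GT) problem [9]. Wang, Xu and Calderbank [1] combined the two tasks. They asked for the smallest matrix that identifies every signal with $k$ nonzero real entries and $d$ corruptions, and they gave 0-1 matrices with $O(d\max(d,k)\log n)$ rows. Prony's method does not apply here, because one corruption destroys every row of a dense matrix.

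We answer their question up to second order for weighted measurements, when $n/k\to\infty$ and $d^3\ln^2n=o(k\ln(n/k))$. The corruptions then cost an additive $(1+o(1))\sqrt{8dk\ln(n/k)}$ measurements (Corollary 1), and requiring a polynomial-time decoder does not change this constant. The main tool is Theorem 2: expansion by a factor of two is enough for decoding, whatever the column weight. Section 2 defines the model, Section 3 proves these results, and Section 4 allows errors. Section 5 applies the decoder to sparse matrices without corruptions and to codes over large fields.

The closest work on weak expanders is by Khajehnejad, Dimakis, Xu and Hassibi [10], who perturb the weights of a sparse matrix to recover nonnegative signals. SHO-FA [11] uses $O(k)$ sparse weighted measurements and succeeds with high probability on each fixed signal. Our guarantee holds for all signed real signals at once. Gamarnik, Kızıldağ and Zadik [13] use lattice reduction [12] for regression when the coefficients are rational or come from a known set of reals. We place no arithmetic condition on the signal.

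We borrow several ideas. Reading the span of the unknown entries from the span of the measurements comes from low-rank parity-check codes [14]. The locator polynomial is Prony's. Lemma 3 uses Flanders' argument on matrices of maximal rank [15], and Section 4 uses the private-subset argument of [16].

Our results concern exactly sparse signals measured at high precision. The decoder may amplify noise by $2^{\mathrm{poly}(k,d,\log n)}$, and we impose no network topology. Some weighting is unavoidable for bounds of this form, since a 0-1 matrix needs $\Omega(k\log((n-d)/k)/\log(k+2))$ rows [1, Prop. 2].

## 2. PROBLEM FORMULATION

Write $[n]=\{1,\dots,n\}$. For a real $m\times n$ matrix $M$, let $M_j$ be column $j$ and let $\mathcal N(j)\subseteq[m]$ be its support. The sets $\mathcal N(j)$ form the *pattern* of $M$. Put $\mathcal N(T)=\bigcup_{j\in T}\mathcal N(j)$. The submatrix with rows $R$ and columns $T$ is $M_{RT}$.

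A signal is a vector $x\in(\mathbb R\cup\{\infty\})^n$, and $S=\{j:x_j=\infty\}$ is its set of corruptions. The vector $y=Mx$ has $y_i=\infty$ for $i\in\mathcal N(S)$, and $y_i=\sum_{j\notin S}M_{ij}x_j$ otherwise. In statements that involve $d$, we assume $d,k\ge1$ and $n\ge2k+d$.

**Definition 1** ([1]). A signal is *$(d,k)$-type* if it has at most $d$ corruptions and at most $k$ nonzero real entries. A matrix is *$(d,k)$-type identifiable* if distinct $(d,k)$-type signals give distinct measurements.

Let $m^*(n,d,k)$ be the least number of rows of a real matrix with this property.

**Table 1.** Number of nonadaptive measurements. Here $\lambda=\ln\frac{n-d}{2k}$.

| Signals | Matrix | Measurements |
|---|---|---|
| $k$-sparse | dense | $2k$ [4] |
| $d$ corruptions | 0-1 | $O(d^2\log n)$ [9] |
| $(d,k)$-type | 0-1 | $O(d\max(d,k)\log n)$ [1] |
| $(d,k)$-type | any real | at least $2k+\sqrt{8dk\lambda}-\lambda-1$ (Theorem 1) |
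| $(d,k)$-type | integer | $2k+(1+\epsilon)\sqrt{8dk\ln(en/k)}+O(\epsilon^{-2}d^2\log n)$ (Theorem 3) |

Signals are arbitrary real vectors, so we specify how an algorithm reads its input.

**Definition 2.** A *fast decoder* is a deterministic algorithm with the following behavior. It receives a rational $\eta>0$ and the measurements, each finite one replaced by a rational number within $\eta$ of it. It may look up columns of $M$ and data fixed together with $M$. It returns $S$ exactly, and a sparse vector $\hat x$ with $|\hat x_j-x_j|\le2^P\eta$ for all $j\notin S$. Here $P$ is a fixed polynomial in $m$ and $\log n$. The number of bit operations is polynomial in $m$, $\log n$ and the input length.

Letting $\eta\to0$ shows that a matrix with a fast decoder for all $(d,k)$-type signals is identifiable.

We use two known algorithms.

**Proposition 1** (Ngo, Porat and Rudra [18]). *For $n\ge2$, $D\ge1$ and $e\ge0$, there is a GT design on $n$ items with $t=O(D^2\log n+De)$ tests from which any set of at most $D$ defective items is found in time $\mathrm{poly}(t)$, even if up to $e$ outcomes are flipped.*

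**Proposition 2** (LLL [12]). *Given a rational basis of a lattice of rank $\nu$, one can compute in polynomial time a basis with the following property. For every $H_0>0$, each lattice vector of length at most $H_0$ is an integer combination of the basis vectors of length at most $2^{\nu/2}H_0$.*

To obtain this form, let $g_s$ be the last reduced basis vector used by the given vector. Its Gram–Schmidt component satisfies $\|g_s^*\|\le H_0$, and $\|g_i\|\le2^{(s-1)/2}\|g_s^*\|$ for $i\le s$ by [12, (1.7)].

We also use the Schwartz–Zippel lemma [19]. A nonzero polynomial of degree $p$, evaluated at independent uniform elements of a set of size $G$, vanishes with probability at most $p/G$.

## 3. OPTIMAL RECOVERY OF CORRUPTED SPARSE SIGNALS

We begin with a lower bound for all real matrices. Heavy columns let the corruptions destroy many rows, while light columns crowd into small sets of rows. The square root comes from balancing these two effects.

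**Theorem 1.** *With $\lambda=\ln\frac{n-d}{2k}$,*
$$m^*(n,d,k)\ge2k+\sqrt{8dk\lambda}-\lambda-1.$$

*Proof.* Let $M$ be identifiable with $m$ rows, and put $K=2k$. For disjoint $S$ and $T$,
$$|\mathcal N(T)\setminus\mathcal N(S)|\ge|T|\qquad\text{if }|S|\le d,\ |T|\le K.\tag{1}$$
Otherwise some nonzero vector supported on $T$ is annihilated by all rows outside $\mathcal N(S)$. Write it as a difference of two $k$-sparse vectors supported on $T$, and put $\infty$ on $S$ in both. This gives two signals with equal measurements.

Choose $S$ greedily in $d$ steps, each time adding a column that covers the most new rows. Let $R=[m]\setminus\mathcal N(S)$ and $w=\max_{j\notin S}|\mathcal N(j)\cap R|$. Every step covered at least $w$ new rows. By (1), $|R|=K-1+s$ for some $s\ge1$. Hence
$$m\ge K-1+s+dw.$$

Suppose $w<K$, and let $X$ be a uniformly random $(K-1)$-subset of $R$. For each $j\notin S$,
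$$\Pr[\mathcal N(j)\cap R\subseteq X]\ge\prod_{i=0}^{w-1}\frac{K-1-i}{K-1+s-i}\ge e^{-ws/(K-w)}.$$
By (1), this event holds for fewer than $K$ columns outside $S$, whatever $X$ is. Taking expectations gives $ws\ge(K-w)\lambda$. This inequality is also true when $w\ge K$.

Thus $w(s+\lambda)\ge K\lambda$, and so $dw+s+\lambda\ge2\sqrt{dK\lambda}=\sqrt{8dk\lambda}$. $\square$

We next give a sufficient condition for fast decoding.

**Definition 3.** Fix a pattern. A pair $(R,S)$ with $R\subseteq[m]$ and $S\subseteq[n]$ is *$k$-expanding* if $|\mathcal N(T)\cap R|\ge2|T|$ for every $T\subseteq[n]\setminus S$ with $|T|\le k$.

Let $n\ge2$ and $2\le2k\le m$. Put $v(j)=(1,j,\dots,j^{2k-1})^\top$, and identify $f\in\mathbb R^{2k}$ with the polynomial $f(j)=f^\top v(j)$. Define
$$G=2m(12n)^m,\qquad H_0=4m^2(mnG)^m,\qquad H=2^{m^2}H_0,$$
$$W=n(3H)^{2m^2},\qquad\Theta=4m^2(2W)^m.$$
Let $A$ and $B$ be $m\times n$ matrices whose entries are independent and uniform in $[G]$ on the pattern, and zero elsewhere. Independently, draw $\theta$ uniformly from $[\Theta]^{2k}$. For a variable vector $\vartheta$, set
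$$M_{ij}(\vartheta)=A_{ij}+\vartheta(j)B_{ij},\qquad M=M(\theta).\tag{2}$$
The matrix $M$ has exactly the prescribed pattern, and its entries have $O(m^5\log n)$ bits.

**Theorem 2.** *Fix any pattern and draw $M$ as in (2). With probability at least $1-2^{-m}$, the following holds for all $k$-expanding pairs $(R,S)$ and all $k$-sparse $x\in\mathbb R^n$ that vanish on $S$. If $y=(Mx)_R$ and $\|\tilde y-y\|_\infty\le\eta$, then Algorithm 1 returns $\hat x$ with*
$$\|\hat x-x\|_\infty\le2^{\mathrm{poly}(m,\log n)}\eta.$$
*Its running time is polynomial in $m$, $\log n$ and the input length.*

The factor two in Definition 3 cannot be replaced by a smaller constant. The full pattern with $2k-1$ rows expands sets of size at most $k$ by a factor $2-1/k$, but cannot identify all $k$-sparse vectors when $n\ge2k$.

A *relation* is a pair $\omega=(Z,b)\in\mathbb Z^{2k\times m}\times\mathbb Z^m$. It has at most $2m^2$ entries. We associate with it the row vector
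$$c_\omega(\vartheta)=\vartheta^\top Z-b^\top.$$
Once $R$ is fixed, we use only relations that vanish at the measurement indices outside $R$, and we drop those indices.

---

**Algorithm 1** Recovery of the real entries

**Input:** $R$, $S$, and rational $\tilde y$ and $\eta>0$.

1. Apply Proposition 2 to the lattice of all vectors $\big(\omega,\ c_\omega(\theta)\tilde y/(\Theta\eta)\big)$. Let $\omega_s=(Z_s,b_s)$, $s\in[r]$, be the relations of the basis vectors of length at most $H$.
2. Find $f\in\mathbb Q^{2k}$ with $\|f\|_\infty=1$ that minimizes $\max_s|f^\top Z_s\tilde y|$. If $r=0$, take any such $f$.
3. Let $J=\{j\in[n]\setminus S:|f(j)|<(4n)^{-2k}\}$.
4. **Return** the vector $\hat x$ supported on $J$ that minimizes $\|M_{RJ}\hat x_J-\tilde y\|_2$.

---

Expansion by two lets us treat $x_j$ and $\theta(j)x_j$ as separate unknowns. Each nonzero entry then produces a short relation that points to its location (Lemma 2). A worst-case signal can produce other short relations as well. Lemma 3 shows that these still leave room for a locator polynomial of degree less than $2k$. We first record what is needed from the random choices.

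**Lemma 1.** *With probability at least $1-2^{-m}$, both of the following hold.*

*(a) Let $p\le m$, let $j_1,\dots,j_p\in[n]$, and let $\omega_1,\dots,\omega_p$ be relations with entries of absolute value at most $H$. The polynomial*
$$\det\big[c_{\omega_s}(\vartheta)M_{j_t}(\vartheta)\big]_{s,t\in[p]}$$
*vanishes at $\theta$ only if it vanishes identically.*

*(b) Let $(R,S)$ be $k$-expanding, and let $T,J\subseteq[n]\setminus S$ with $|T|\le k$ and $|J|\le2k$. Then $[A_{RT}\ B_{RT}]$ and $M_{RJ}$ have full column rank.*

*Proof.* The matrix $[A\ B]$ has at most $(6n)^m$ minors, each of degree at most $m$ in the random entries. Except with probability $m(6n)^m/G=2^{-m-1}$, every minor that is not identically zero takes a nonzero value.

Given $A$ and $B$, part (a) concerns at most $mW^m$ polynomials of degree at most $2m$. It fails with probability at most $2m^2W^m/\Theta=2^{-m-1}$.

Assume that neither failure occurs. The pattern of $[A_{RT}\ B_{RT}]$ satisfies Hall's condition, by Definition 3. So does that of $A_{RJ}$, since a set of more than $k$ columns meets at least $2k$ rows of $R$. Each of these matrices therefore has a matching that covers its columns, and hence a nonzero maximal minor.

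Since $M(0)=A$, some maximal minor of $M_{RJ}(\vartheta)$ is a nonzero polynomial. It is of the form in (a), with $Z_s=0$ and each $-b_s$ a coordinate vector. Thus it is nonzero at $\theta$. $\square$

From now on, assume the conclusions of Lemma 1. Fix $R,S,x,y$ as in Theorem 2, and let $T$ be the support of $x$.

**Lemma 2.** *For each $j\in T$, there are a relation $\omega=(Z,b)$ and a nonzero integer $q$ such that*
$$\|\omega\|_1\le H_0/2,\qquad c_\omega(\theta)y=0,\qquad Zy=qx_jv(j).$$

*Proof.* The vector $y$ is the image under $[A_{RT}\ B_{RT}]$ of the vector with entries $x_i$ and $\theta(i)x_i$, $i\in T$. Choose a nonsingular square submatrix of order $2|T|$, and let $q$ be its determinant. Two rows of its adjugate, padded with zeros, give $a,b\in\mathbb Z^R$ with
$$a^\top y=qx_j,\qquad b^\top y=q\,\theta(j)x_j.$$
Their entries have absolute value at most $(mG)^m$. Take $Z=v(j)a^\top$. Both identities follow, and $\|\omega\|_1\le2m^2(mnG)^m=H_0/2$. $\square$

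For the relations $\omega_1,\dots,\omega_r$ of Step 1, let $Q(\vartheta)$ be the $r\times|T|$ matrix with rows $c_{\omega_s}(\vartheta)M_{RT}(\vartheta)$. Write $Q=Q(\theta)$.

**Lemma 3.** *If $Qz=0$, there is a nonzero $\phi\in\mathbb R^{2k}$ such that $\phi^\top Z_sM_{RT}z=0$ for all $s\in[r]$.*

*Proof.* We may assume $z\ne0$. Then $p=\operatorname{rank}Q\le k-1$. By Lemma 1(a), all minors of $Q(\vartheta)$ of order $p+1$ vanish identically.

Let $\Phi=\{\phi\in\mathbb R^{2k}:\phi(j)=0\text{ for all }j\in T\}$. Its dimension is at least $k$. Adding a multiple of $\phi\in\Phi$ to $\theta$ does not change the columns indexed by $T$ in (2). So, for an indeterminate $\xi$,
$$Q(\theta+\xi\phi)=Q+\xi E_\phi,$$
where $E_\phi$ has rows $\phi^\top Z_sM_{RT}$. This matrix has rank at most $p$.

Choose $z_1,\dots,z_p$ so that $Qz_1,\dots,Qz_p$ is a basis of the image of $Q$. Then, identically in $\xi$,
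$$(Q+\xi E_\phi)z_1\wedge\dots\wedge(Q+\xi E_\phi)z_p\wedge(Q+\xi E_\phi)z=0.$$
Since $Qz=0$, the coefficient of $\xi$ is $Qz_1\wedge\dots\wedge Qz_p\wedge E_\phi z$. Hence $E_\phi z$ lies in the image of $Q$.

The linear map $\phi\mapsto E_\phi z$ thus sends a space of dimension at least $k$ into one of dimension at most $k-1$. Any nonzero vector in its kernel has the required property. $\square$

*Proof of Theorem 2.* Write $O^*(\eta)$ for a quantity of norm at most $2^{\mathrm{poly}(m,\log n)}\eta$, where the polynomial does not depend on the input.

We use the following fact twice. If $K$ is an integer matrix of rank $p\ge1$, the product of the squares of its nonzero singular values is the sum of the squares of its minors of order $p$. This sum is at least one. So its least nonzero singular value satisfies
$$\sigma_p(K)\ge\|K\|^{1-p}.\tag{3}$$

*The locator is small at the large entries.* Suppose $T\ne\emptyset$. Every relation satisfies
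$$|c_\omega(\theta)(\tilde y-y)|\le\Theta\eta\|\omega\|_1.\tag{4}$$
The vectors kept in Step 1 have length at most $H$. Together with (4), this gives
$$Qx_T=\big(c_{\omega_s}(\theta)y\big)_{s\in[r]}=O^*(\eta).$$
Let $z$ be the orthogonal projection of $x_T$ onto $\ker Q$. By (3), $x_T-z=O^*(\eta)$. Therefore $Z_s\tilde y-Z_sM_{RT}z=O^*(\eta)$ for every $s$.

Scale the vector $\phi$ of Lemma 3 so that $\|\phi\|_\infty=1$. It shows that the minimum in Step 2 is $O^*(\eta)$. Consequently
$$f^\top Z_sy=O^*(\eta)\qquad\text{for all }s\in[r].\tag{5}$$

Fix $j\in T$, and take its relation $\omega=(Z,b)$ from Lemma 2. By (4), the corresponding lattice vector has length at most $2\|\omega\|_1\le H_0$. The lattice has rank at most $2m^2$, so Proposition 2 gives $\omega=\sum_s\alpha_s\omega_s$ with integers $\alpha_s$. The $\omega_s$ are linearly independent integer vectors of length at most $H$. Cramer's rule and Hadamard's inequality give $|\alpha_s|\le H^{2m^2}$. By (5),
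$$qx_jf(j)=f^\top Zy=\sum_s\alpha_sf^\top Z_sy=O^*(\eta).$$
Since $|q|\ge1$, the threshold in Step 3 yields
$$x_j=O^*(\eta)\qquad\text{for all }j\notin J.\tag{6}$$
This also holds when $T=\emptyset$.

*The list is short.* Suppose $|f(j)|<(4n)^{-2k}$ at $2k$ distinct integers in $[n]$. The Lagrange basis polynomials at these points have coefficients of absolute value at most $(n+1)^{2k-1}$. Then
$$\|f\|_\infty<2k(n+1)^{2k-1}(4n)^{-2k}\le1,$$
a contradiction. So $|J|\le2k-1$, and $M_{RJ}$ has full column rank by Lemma 1(b).

*The values are accurate.* By (6), $\tilde y-M_{RJ}x_J=O^*(\eta)$. Applying (3) to $M_{RJ}$ gives $\hat x_J-x_J=O^*(\eta)$. With (6), this proves the error bound.

*Running time.* Step 1 is one lattice reduction in rank at most $2m^2$. Step 2 consists of $2k$ linear programs, each fixing one coordinate of $f$ to $1$ and confining the others to $[-1,1]$. For Step 3, locate the real roots of the nonzero polynomial $f^2-(4n)^{-4k}$ relative to the integers in $[n]$, using Sturm sequences and bisection. Its sign is constant between roots and negative at fewer than $2k$ of these integers, so $J$ is found without scanning $[n]$. Step 4 is a linear solve with fewer than $2k$ columns. $\square$

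It remains to find a small pattern that keeps expanding after any $d$ corruptions. The parameter $h$ below provides slack for Section 4.

**Lemma 4.** *Let $0<\epsilon\le1$ and let $h\ge0$ be an integer. There is a pattern with*
$$m\le2k+(1+\epsilon)\sqrt{8dk\ln(en/k)}+O\big(\epsilon^{-2}(d^2\log n+dh)\big)\tag{7}$$
*rows and the following two properties.*

*(a) Any $S$ with $|S|\le d$ can be found in time $\mathrm{poly}(m)$ from a set that differs from $\mathcal N(S)$ in at most $h$ rows.*

*(b) $|\mathcal N(T)\setminus\mathcal N(S)|\ge2|T|+h$ for all disjoint $S,T$ with $|S|\le d$ and $1\le|T|\le k$.*

*Proof.* Put $\delta=\epsilon/6$, $\Lambda=\ln(en/k)$ and $t_0=\lceil28d/\delta\rceil$. The pattern has two blocks.

The first block is the design of Proposition 1 for $d+t_0$ defectives and $h+1$ flips. Its size fits in the last term of (7), and it gives (a). Suppose $|T|\le t_0$ and $j\in T$. The outcomes of $S\cup T$ and $(S\cup T)\setminus\{j\}$ must differ in at least $2h+3$ tests. These rows meet $j$ and no other column of $S\cup T$. Summing over $j$ proves (b) for such $T$.

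For the second block, set
$$w=\left\lceil\max\left\{\sqrt{\frac{2k\Lambda}{(1-3\delta)d}},\ \frac{12\ln(12n)}{\delta},\ h\right\}\right\rceil,\qquad m_1=2k+2dw+h.$$
Each column chooses $w$ of these $m_1$ rows independently and uniformly, with repetition. Since $(1-3\delta)^{-1/2}\le1+\epsilon$, the total size satisfies (7). Moreover, $h\le w$ and $3\Lambda\le\delta w$, so
$$\Lambda m_1\le2k\Lambda+3\Lambda dw\le(1-2\delta)dw^2.\tag{8}$$

Fix $t$ with $t_0\le t\le k$. Put $a=2t+dw+h$ and $\beta=\ln(m_1/a)$. Then
$$\beta\ge\frac{m_1-a}{m_1}=\frac{dw+2(k-t)}{m_1}.\tag{9}$$
The probability that some $t$ columns meet fewer than $a$ rows of this block is at most
$$p_t=\binom nt\binom{m_1}{a}e^{-wt\beta}.$$
We claim that
$$\ln\frac{en}{t}\le(1-2\delta)w\beta,\qquad\ln\binom{m_1}{a}\le\delta wt\beta,\qquad\delta wt\beta\ge2\ln n.\tag{10}$$

First suppose $t\le m_1/12$. Since $dw+h\le2m_1/3$, we have $a\le5m_1/6$ and $\beta\ge1/6$. The first and third inequalities follow from $\delta w\ge12\ln(12n)$. For the second, use $\delta w\ge28$ and $\delta t\ge28d$:
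$$\ln\binom{m_1}{a}\le a(1+\beta)\le7a\beta\le(14t+14dw)\beta\le\delta wt\beta.$$

Now suppose $t>m_1/12$. By (8), (9) and $(1-2\delta)w\ge6$,
$$\ln\frac{en}{t}\le\Lambda+\frac{k-t}{t}\le\Lambda+\frac{12(k-t)}{m_1}\le(1-2\delta)w\beta.$$
Since $m_1<12t\le12n$,
$$\ln\binom{m_1}{a}\le(m_1-a)\ln m_1\le12t\beta\ln(12n)\le\delta wt\beta.$$
Finally, (9) gives $t\beta\ge w/12\ge1$, which yields the third inequality.

By (10), $p_t\le e^{-\delta wt\beta}\le n^{-2}$. So, with probability at least $1-1/n$, every $T$ with $t_0\le|T|\le k$ meets at least $2|T|+dw+h$ rows of the second block. At most $dw$ of these lie in $\mathcal N(S)$. This proves (b). $\square$

**Theorem 3.** *For $0<\epsilon\le1$, there is a nonnegative integer matrix with*
$$m\le2k+(1+\epsilon)\sqrt{8dk\ln(en/k)}+O(\epsilon^{-2}d^2\log n)$$
*rows and entries of $O(m^5\log n)$ bits that has a fast decoder for all $(d,k)$-type signals.*

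*Proof.* Put the weights (2) on the pattern of Lemma 4 with $h=0$. The infinite measurements form $\mathcal N(S)$, so Lemma 4(a) finds $S$. Let $R=[m]\setminus\mathcal N(S)$. By Lemma 4(b), the pair $(R,S)$ is $k$-expanding. Apply Theorem 2 to the signal with its corruptions replaced by zeros. $\square$

**Corollary 1.** *Suppose $n/k\to\infty$ and $d^3\ln^2n=o(k\ln(n/k))$. Then*
$$m^*(n,d,k)=2k+(1+o(1))\sqrt{8dk\ln(n/k)}.$$
*This expression is attained by the matrices and fast decoders of Theorem 3.*

*Proof.* The hypothesis says that $d^2\ln n=o\big(\sqrt{dk\ln(n/k)}\big)$. Let $\epsilon\to0$ slowly enough in Theorem 3 that its last term remains of lower order. The hypothesis also gives $d=o(k)$. So in Theorem 1 we have $\lambda=(1+o(1))\ln(n/k)$, and $\lambda+1$ is of lower order. $\square$

## 4. MEASUREMENTS WITH ERRORS

We use the error model of [1]. At up to $h$ unknown positions, a finite measurement is reported as $\infty$, or an infinite measurement is reported as an arbitrary real number. Let $m^*(n,d,k,h)$ be the least number of rows of a real matrix for which no two distinct $(d,k)$-type signals can give the same report.

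---

**Algorithm 2** Recovery with up to $h$ errors

**Input:** the reported measurements $\tilde y$, and $\eta$.

1. Find $S$ from $\{i:\tilde y_i=\infty\}$ by Lemma 4(a).
2. Let $R=\{i\notin\mathcal N(S):\tilde y_i\ne\infty\}$.
3. **Return** $S$ and the output of Algorithm 1 on $R$, $S$, $\tilde y_R$, $\eta$.

---

**Theorem 4.** *For $0<\epsilon\le1$ and $h\ge0$, there is an integer matrix satisfying (7), with entries of $O(m^5\log n)$ bits, for which Algorithm 2 is a fast decoder for all $(d,k)$-type signals under any $h$ errors. Conversely, if $n\ge(2k+d)^3$, then*
$$m^*(n,d,k,h)-2k=\Omega\left(\sqrt{dk\log n}+\frac{d^2\log n}{\log(d+1)}+dh\right).$$

Thus, for $n\ge(2k+d)^3$, the excess over $2k$ is determined up to constants, apart from a factor $\log(d+1)$ in the middle term. This factor is the classical gap in GT [9, 17].

*Proof.* Put the weights (2) on the pattern of Lemma 4. Step 1 is correct by part (a) of that lemma. The set $R$ contains no erroneous measurement, and it omits at most $h$ rows outside $\mathcal N(S)$. By part (b), $(R,S)$ is $k$-expanding, so Theorem 2 applies.

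For the converse, take any admissible matrix and put $\Delta=m-2k$. By (1) with $|T|=2k$,
$$|\mathcal N(S)|\le\Delta\qquad\text{whenever }|S|\le d.\tag{11}$$

*The error term.* Let $|S|<d$ and $j\notin S$. Consider the signals that are corrupted on $S$ and on $S\cup\{j\}$, and zero elsewhere. Their measurements differ only on $\mathcal N(j)\setminus\mathcal N(S)$. This set must have at least $2h+1$ rows, or $h$ errors on each side would make the reports equal. Adding $d$ columns one at a time and using (11) gives $\Delta\ge d(2h+1)\ge1$.

*The square-root term.* The hypothesis on $n$ gives $\frac12\ln n\le\lambda\le\ln n$. By (1), the columns have distinct supports, so $m\ge\log_2n\ge\lambda$. If $k\le\lambda/4$, then $\Delta\ge\lambda/2$. Otherwise Theorem 1 gives $\Delta+1\ge(\sqrt2-1)\lambda$. In both cases $\Delta=\Omega(\log n)$. Theorem 1 now gives
$$\sqrt{8dk\lambda}\le\Delta+\lambda+1=O(\Delta).\tag{12}$$

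*The GT term.* The case $d=1$ has just been proved. Let $d\ge2$, and assume $\Delta\le d^2\ln n$, since otherwise we are done. Then (12) gives $m=O(d^3\log n)$.

Run the greedy selection from Theorem 1 for $\lceil d/2\rceil$ steps, obtaining $S_1$. By (11), every other column has at most $\Delta/\lceil d/2\rceil$ rows outside $\mathcal N(S_1)$. Split these rows into $\lfloor d/2\rfloor$ parts, each of size at most
$$\ell=\left\lceil\Delta/\lfloor d^2/4\rfloor\right\rceil.$$
One of the parts lies in the support of no other column. Otherwise $d$ other columns would cover this column, contrary to (1). These private parts are nonempty and distinct, so
$$n-d\le\sum_{i=1}^{\ell}\binom mi.$$

If $\ell=1$, then $\Delta\ge n-d-2k\ge n/2=\Omega(d^2\log n)$. If $\ell\ge2$, then $\Delta=\Omega(d^2\ell)$. Also $\ell\le m$, so $\ell\ln(em/\ell)\ge\frac12\ln n$. With $u=(\ln n)/\ell$, this gives $u/2\le\ln(Cd^3u)$ for an absolute constant $C$. Hence $u=O(\log d)$ and $\Delta=\Omega(d^2\log n/\log d)$. $\square$

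## 5. SPARSE MATRICES AND CODES

The decoder is also useful without corruptions. Over a finite field, Gaussian elimination replaces lattice reduction.

**Theorem 5.** *Let $n\ge2$ and $1\le k\le n$. Suppose a pattern satisfies $|\mathcal N(T)|\ge2|T|$ for all $|T|\le k$. There are a field $\mathbb K$ of size $2^{\mathrm{poly}(m,\log n)}$ and a parity-check matrix over $\mathbb K$, vanishing outside the pattern, whose code can be decoded from any $k$ errors in time $\mathrm{poly}(m,n)$.*

*Proof.* Take a field $\mathbb F$ of characteristic two with $G\le|\mathbb F|<2G$. Let $\mathbb K$ be its smallest extension of size at least $4m^2(2n|\mathbb F|^{2m^2})^m$. Label the columns by distinct elements of $\mathbb F$. In (2), draw the entries of $A$ and $B$ from $\mathbb F$, and draw $\theta$ from $\mathbb K^{2k}$. Let relations have arbitrary entries in $\mathbb F$. The proofs of Lemmas 1–3 remain valid with the size bounds omitted and $q\in\mathbb F\setminus\{0\}$.

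Given the syndrome $y=Mx$, compute an $\mathbb F$-basis $(Z_s,b_s)$ of the relations with $c_\omega(\theta)y=0$. Now $Qx_T=0$ exactly. By Lemma 3, some nonzero $f\in\mathbb K^{2k}$ satisfies $f^\top Z_sy=0$ for all $s$, and elimination finds one. By Lemma 2, it vanishes on the support of $x$. It has at most $2k-1$ roots, so Lemma 1(b) lets us solve for $x$. $\square$

**Corollary 2.** *Let $0<\epsilon\le1$, $k\ge1$ and $m=\lceil(2+\epsilon)k\rceil\le n$. There is an $m\times n$ integer matrix, with $O(\epsilon^{-1}\ln(en/k))$ nonzero entries per column and entries of $O(m^5\log n)$ bits, that has a fast decoder for all $k$-sparse real signals. The same pattern supports a code as in Theorem 5.*

*Proof.* Let each column choose $w\ge3$ rows independently and uniformly. The probability that some $t\le k$ columns meet fewer than $2t$ rows is at most
$$\sum_{t=1}^k\binom nt\binom m{2t}\left(\frac{2t}m\right)^{wt}\le\sum_{t=1}^k\left[e^3\,\frac nk\,(1+\epsilon/2)^{3-w}\right]^t.$$
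This is less than one for some $w=O(\epsilon^{-1}\ln(en/k))$. Apply Theorem 2 with $R=[m]$ and $S=\emptyset$, or Theorem 5. $\square$

For fixed $\epsilon$ and $k$ proportional to $n$, these codes have bounded column weight and are decoded nearly up to half the Singleton bound. The nearly-MDS expander codes of [20] reach such a radius over much smaller alphabets. Those codes are linear over a subfield, while ours are linear over the symbol field itself.

## 6. CONCLUSION

When $n/k\to\infty$ and $d^3\ln^2n=o(k\ln(n/k))$, tolerating $d$ corrupted participants costs $(1+o(1))\sqrt{8dk\ln(n/k)}$ weighted measurements beyond the $2k$ needed without them. A polynomial-time decoder attains this cost from high-precision data, and it applies to every pattern with expansion two. We do not know whether the same second-order constant can be attained by a deterministic construction, or by an efficiently decodable matrix with weights of $O(\log n)$ bits.
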